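# The Optimal Rate of Transition Mirror Ascent in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and robust constrained reinforcement learning rely on an adversary that computes a worst-case transition kernel. This paper determines how fast that adversary can converge on rectangular uncertainty sets. If admissible transition laws differ by at most $\tau$ in total variation, transition mirror ascent (TMA) with greedy steps contracts the regret by $\beta=\gamma\tau/(1-\gamma+\gamma\tau)$ per iteration. No randomised algorithm based on mirror steps does better: the minimax regret after $t$ rounds is exactly $\beta^{t+1}/(1-\gamma)$. For KL and $\chi^2$ sets of radius $r$, a Hellinger version reduces the usual factor $1/(1-\gamma)$ in the iteration count to $O(1+r/(1-\gamma))$. We also determine the error floor under inexact gradients. Our examples show that neither the rate nor the error floor stated for Approximate TMA by Bossens and Nitanda (2025) holds.

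## 1 Introduction

A robust Markov decision process (RMDP) evaluates a policy under the worst transition kernel in an uncertainty set. Policy optimisation methods for RMDPs and their constrained counterparts (RCMDPs) therefore contain an inner loop that searches for this kernel. The loop runs after every policy update, and each of its iterations requires a new policy evaluation.

Transition mirror ascent (Q. Wang et al., 2024) is a general method for the inner loop. Bossens and Nitanda (2025) apply it to the Lagrangian of an RCMDP and introduce Approximate TMA, which uses estimated gradients. They state a contraction factor of $1-1/M$, where $M$ is a distribution mismatch coefficient. This factor involves neither the discount nor the size of the uncertainty set. We ask what the best possible rate is, and which property of the problem determines it.

The answer is the uncertainty budget multiplied by the horizon $H=1/(1-\gamma)$. We measure the budget by a total variation diameter $\tau$ and a squared Hellinger diameter $\kappa$, and prove the following.

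- **Faster convergence.** TMA needs $O((1+\kappa H)\log(1/\epsilon))$ iterations to reduce the regret by a factor $\epsilon$. No mismatch coefficient appears (Theorem 1).
- **Exact minimax regret.** For total variation budgets, greedy TMA is exactly optimal among all randomised algorithms that access the uncertainty set through concave maximisation. For Hellinger budgets, its convergence exponent is optimal within a factor of eight (Theorem 2).
- **Every shape of uncertainty set.** The dependence on $\kappa H$ is necessary for TMA, up to a logarithm, whichever convex set is used for the uncertain transitions (Theorem 3).
- **Tight error floor.** With large steps, gradient errors of size $\epsilon'$ cause a limiting worst-case regret of order $\tau H(1+\gamma\kappa H)\epsilon'$. For total variation budgets we obtain the exact constant (Theorem 4).
- **Bounded mismatch does not help TMA.** The worst-case rate and floor both occur with $M\le4$.

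For example, take $\gamma=0.999$ and a KL radius of $10^{-3}$. Theorem 1 guarantees a tenfold reduction of the regret every 41 greedy iterations. The standard rate $\gamma^t$ requires 2302.

## 2 Related work

### 2.1 Adversarial transition kernels

Q. Wang et al. (2024) prove the contraction factor $1-(1-\gamma)/M$ for TMA. With infinite steps, TMA is policy iteration for the adversary and contracts by $\gamma$. K. Wang et al. (2023) state this rate for KL sets. Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial bounds for several polyhedral sets at a fixed discount. We instead study the dependence on the discount, for general convex sets.

Our results concern the inner problem only. The outer RCMDP problem is NP-hard even under rectangularity (Kitamura et al., 2026).

### 2.2 Policy iteration and policy mirror descent

Viewing policy iteration as Newton's method gives a factor $O(\gamma\tau H)$ (Puterman and Brumelle, 1979). Operator splitting has a bound of the same form (Rakhsha et al., 2022). Such bounds are vacuous once $\tau H$ exceeds a constant.

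If all admissible laws at a state share a component of mass $1-\tau$, our total variation rate follows from a standard change of time scale. General sets have no common component, and we use a comparison function in the manner of Burkholder's method. A continuous-time relative of the Hellinger bound is the analysis of drift-controlled diffusions by Kerimkulov et al. (2020).

### 2.3 Lower bounds

Johnson et al. (2023) use a chain to prove that the rate $\gamma$ is optimal for policy mirror descent. Theorem 3 develops that idea. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds for methods built from Bellman updates. Theorem 2 also allows randomisation, exact policy evaluation and access to the maximising kernels. Its round-by-round masking argument is standard in parallel optimisation (Nemirovski, 1994).

The $H^2$ error amplification of approximate policy iteration is known to be tight on long chains (Bertsekas and Tsitsiklis, 1996; Lesner and Scherrer, 2013). Theorem 4 covers every budget and uses eight states.

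**Table 1.** Guarantees for the inner problem, in the notation of Sections 3–5.

| Analysis | Contraction factor | Error floor |
|---|---|---|
| Q. Wang et al. (2024) | $1-1/(MH)$ | / |
| Bossens and Nitanda (2025), refuted below | $1-1/M$ | $4MH\epsilon'$ |
| Classical policy iteration | $\min\{\gamma,O(\gamma\tau H)\}$ | $O(H^2\epsilon')$ |
| **Ours, total variation** | $\beta(\tau)$ | $2\tau H(1+\gamma\tau H)\epsilon'$ |
| **Ours, Hellinger** | $2\sqrt{\beta(\kappa)}/(1+\sqrt{\beta(\kappa)})$ | $8\tau H(1+\gamma\kappa H)\epsilon'$ |

## 3 Preliminaries

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a discount $\gamma\in(0,1)$, a stationary policy $\pi$ and a cost $c(s,a,s')$. In an RCMDP, $c$ is the Lagrangian cost at the current multipliers.

For a kernel $p$, let $V_p$ be the discounted value of $\pi$, and let
$$G_p(s,a,s')=c(s,a,s')+\gamma V_p(s').$$
We call $p_s=(p(\cdot\mid s,a))_a$ the *row* of $p$ at $s$. It induces the law $\pi(a\mid s)p(s'\mid s,a)$ on pairs $(a,s')$. We write $\langle p_s,G\rangle$ for the expectation of $G(s,\cdot,\cdot)$ under this law, so that $V_p(s)=\langle p_s,G_p\rangle$.

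The adversary maximises the value over an uncertainty set $\mathcal P$. With $V^*(s)=\max_{p\in\mathcal P}V_p(s)$, the *regret* of an iterate $p^t$ is
$$R_t=\|V^*-V_{p^t}\|_\infty .$$
It bounds $V^*(\rho)-V_{p^t}(\rho)$ for every starting distribution $\rho$.

For $\rho$ of full support, the mismatch coefficient is $M=\sup_{\pi,p}\|d_\rho^{\pi,p}/\rho\|_\infty$, where $d_\rho^{\pi,p}$ is the normalised discounted state occupancy. All our examples have a single action.

## 4 Approximate TMA for RMDPs

Given an estimate with $\|\hat G_t-G_{p^t}\|_\infty\le\epsilon'$, Approximate TMA updates each row within its admissible set $\mathcal P_s$:
$$p_s^{t+1}\in\arg\max_{q\in\mathcal P_s}\ \eta_t(s)\langle q,\hat G_t\rangle-B(q,p_s^t).\tag{1}$$
Here $B$ is the Bregman divergence of a strictly convex function. Occupancy weights and penalty coefficients are absorbed into the step sizes $\eta_t(s)>0$.

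TMA is *exact* if $\epsilon'=0$. It is *greedy* if $\eta_t=\infty$, in which case it maximises $\langle q,\hat G_t\rangle$ and keeps the current row whenever that row is a maximiser.

For $|c|\le C$ and sufficiently large steps growing at least as fast as $\gamma^{-t}$, Theorem 1 of Bossens and Nitanda (2025) states that
$$V^*(\rho)-V_{p^t}(\rho)\le 3CH(1-1/M)^t+4MH\epsilon'.\tag{2}$$
Its proof uses $\|d_\rho^{\pi,p^*}/d_\rho^{\pi,p}\|_\infty\le M$, for a worst-case kernel $p^*$, and also $M\ge H$. Neither follows from the definition of $M$. Replacing $M$ by $MH$ justifies both steps, but gives a contraction factor of at least $\gamma$. Theorems 3 and 4 refute the two terms of (2) separately.

## 5 Optimal rates for TMA

### 5.1 General assumptions

**Assumption 1 (Convex and rectangular uncertainty set).** $\mathcal P=\prod_s\mathcal P_s$, where each $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ is compact and convex.

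This covers both $s$-rectangular and $(s,a)$-rectangular sets. It ensures that one kernel $p^*\in\mathcal P$ attains $V^*$ at all states (Wiesemann et al., 2013).

**Definition 1 (Uncertainty budgets).** Let
$$\tau=\max\ \tfrac12\|P-Q\|_1,\qquad \kappa=\max\ \bigl(1-\mathrm{BC}(P,Q)^2\bigr),\qquad \mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}.$$
The maxima run over states $s$ and laws $P,Q$ induced by rows of $\mathcal P_s$. We exclude the trivial case $\tau=0$.

The standard inequalities $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$ give $\tau^2\le\kappa\le2\tau$.

If every $p(\cdot\mid s,a)$ is within $\ell_1$ distance $r$ of a nominal law, then $\tau\le r$. If it is within KL, reverse KL or $\chi^2$ divergence $r$, then $\kappa\le4r$. The latter follows from the triangle inequality and
$$1-\mathrm{BC}^2\le\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}\le\chi^2.$$
For these divergences $\tau$ can be of order $\sqrt r$, which is why we need both budgets.

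Define
$$\beta(x)=\frac{\gamma x}{1-\gamma+\gamma x},\qquad H_x=\frac1{1-\beta(x)}=1+\gamma xH,\qquad \theta=\min\left\{\beta(\tau),\ \frac{2\sqrt{\beta(\kappa)}}{1+\sqrt{\beta(\kappa)}}\right\}.$$
For $b\in(0,1)$ we have $2b/(1+b)\le\sqrt b$ and $(1+b)/(1-b)\le4/(1-b^2)$. Hence
$$\theta\le\gamma,\qquad\theta\le\beta(\kappa)^{1/4},\qquad\frac1{1-\theta}\le4H_\kappa.\tag{3}$$

### 5.2 Analysis of Approximate TMA

The regret propagates under $p^*$, whereas an update collects its improvement under $p^{t+1}$. The following lemma lets us pass from one kernel to the other. We write $Pe$ for the expectation of $e(s')$ under $P$.

**Lemma 1 (Comparison function).** There is a nondecreasing, 1-Lipschitz function $\psi$ on $[0,1]$ with $\psi(1)=1-\theta$ such that
$$\psi(\gamma Pe)\le\gamma\,Q\psi(e)\tag{4}$$
for all $e:\mathcal S\to[0,1]$ and all laws $P,Q$ induced by rows of the same $\mathcal P_s$.

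*Proof.* We construct one function for each term in the definition of $\theta$.

*Total variation.* Put $b=\beta(\tau)$ and $\psi(x)=(x-b)_+$. Then $e\le b+\psi(e)$ and $0\le\psi(e)\le1-b$. Since $\gamma\tau(1-b)=(1-\gamma)b$,
$$\gamma Pe\le\gamma b+\gamma Q\psi(e)+\gamma\tau(1-b)=b+\gamma Q\psi(e).$$
This gives (4).

*Hellinger.* Put $b=\sqrt{\beta(\kappa)}$ and
$$f(x)=\frac{x-b}{1-bx},\qquad\psi=\frac{1-b}{1+b}\,f_+ .$$
On $(-\infty,1]$, the function $f$ is increasing and convex, with $f'\le(1+b)/(1-b)$. Thus $\psi$ is nondecreasing, convex and 1-Lipschitz. Also $\psi(b)=0$ and $\psi(1)=1-2b/(1+b)$.

Let $z=Pe$, and define $y$ by $\gamma z=\gamma y+(1-\gamma)b$. Convexity gives $\psi(\gamma z)\le\gamma\psi(y)$, so it suffices to prove $\psi(y)\le Q\psi(e)$. This is immediate if $y\le b$.

If $y>b$, the identity $(1-\gamma)b^2/\gamma=\kappa(1-b^2)$ gives
$$0<1-bz=1-by-\kappa(1-b^2)\le(1-\kappa)(1-by).$$
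By Cauchy–Schwarz,
$$1-\kappa\le\mathrm{BC}(P,Q)^2\le(1-bz)\;Q\frac1{1-be}.$$
Together these imply $Q\frac1{1-be}\ge\frac1{1-by}$. Since $1+bf(x)=(1-b^2)/(1-bx)$, this means $Qf(e)\ge f(y)$. Hence $Q\psi(e)\ge\psi(y)$. ∎

**Theorem 1 (Regret of Approximate TMA).** Let $D_t=\max_sB(p_s^*,p_s^t)/\eta_t(s)$, with $D_t=0$ for greedy steps. Then
$$R_{t+1}\le\theta R_t+H(2\tau\epsilon'+D_t).$$
In particular, exact greedy TMA satisfies $R_t\le\theta^tR_0$. Whenever $D_t\to0$,
$$\limsup_{t\to\infty}R_t\le2\tau H\epsilon'\min\{H_\tau,4H_\kappa\}.\tag{5}$$

*Proof.* Write
$$e=V^*-V_{p^t},\qquad e'=V^*-V_{p^{t+1}},\qquad R=R_t,\qquad \xi=2\tau\epsilon'+D_t.$$
Let $P$ and $Q$ be the state transition matrices of $p^*$ and $p^{t+1}$ under $\pi$.

For $q\in\{p^t_s,p^*_s\}$, optimality in (1) gives $\langle p_s^{t+1}-q,\hat G_t\rangle\ge-D_t$. The two induced laws differ by at most $2\tau$ in $\ell_1$, so $\langle p_s^{t+1}-q,G_{p^t}\rangle\ge-\xi$. Moreover,
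$$\langle p^t_s,G_{p^t}\rangle=V^*(s)-e(s),\qquad\langle p^*_s,G_{p^t}\rangle=V^*(s)-\gamma Pe(s).$$
With $m=\min\{e,\gamma Pe\}$ taken pointwise, it follows that
$$\langle p_s^{t+1},G_{p^t}\rangle\ge V^*(s)-m(s)-\xi.$$
Since $V_{p^{t+1}}(s)=\langle p_s^{t+1},G_{p^t}\rangle+\gamma Q(e-e')(s)$, we obtain
$$(I-\gamma Q)e'\le m-\gamma Qe+\xi.\tag{6}$$
The matrix $(I-\gamma Q)^{-1}$ is nonnegative with row sums $H$. This settles the case $R=0$.

For $R>0$, set $\phi(x)=x-R\psi(x/R)$. This function is nondecreasing on $[0,R]$, and $\phi(R)=\theta R$. Using $m\le e$, then $m\le\gamma Pe$, and then Lemma 1,
$$\begin{aligned}\phi(e)\ge\phi(m)&\ge m-R\psi(\gamma Pe/R)\\&\ge m-\gamma R\,Q\psi(e/R)=m-\gamma Qe+\gamma Q\phi(e).\end{aligned}$$
Combining this with (6) gives $(I-\gamma Q)(e'-\phi(e))\le\xi$. Therefore
$$0\le e'\le\phi(e)+H\xi\le\theta R+H\xi.$$
Iterating, and using $1/(1-\theta)\le\min\{H_\tau,4H_\kappa\}$, gives (5). ∎

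For exact greedy steps, the proof places conditions only on next-state laws. It therefore also applies to Howard's policy iteration on any finite MDP, with $\tau$ and $\kappa$ measured between the actions at each state.

**Corollary 1 (Parameter settings).** Let $|c|\le C$ and $B(q,p)=\frac12\|q-p\|_2^2$. Take $\epsilon'=\epsilon/(24\tau HH_\kappa)$ and $\eta_t\ge|\mathcal A|/(\tau\epsilon')$. Then $R_t\le\epsilon$ for all $t\ge4H_\kappa\log(4CH/\epsilon)$.

*Proof.* Here $B\le|\mathcal A|$, so $D_t\le\tau\epsilon'$. Theorem 1 and (3) give
$$R_t\le2CHe^{-t/(4H_\kappa)}+12\tau HH_\kappa\epsilon'\le\epsilon.\qquad∎$$

### 5.3 Optimality among all mirror algorithms

We next show that momentum, memory and randomisation cannot improve the total variation rate.

**Definition 2 (Mirror algorithm).** A mirror algorithm knows the problem data and an initial kernel $p^0\in\mathcal P$, and accesses $\mathcal P$ through queries.

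- A query at $s$ is a concave function of the row, finite and continuous on rows supported within the support of $p^0_s$. The answer is a maximiser over $\mathcal P_s$, with ties resolved by the oracle.
- In one round, the algorithm makes up to $W$ queries at every state. A query may depend on all earlier rounds and on earlier answers at the same state.
- After $t$ rounds it outputs a kernel $p^t$. Randomisation and all other computation, including exact evaluation of any kernel, are free.

This class includes Euclidean and entropic TMA, policy iteration, conservative policy iteration and accelerated value iteration.

**Theorem 2 (Lower bound for mirror algorithms).** Let $\tau\in(0,1]$, $\delta\in(0,1)$, $t\ge0$ and $W\ge1$. For every mirror algorithm there is an instance with $O((t+1)^4W/\delta^2)$ states, state costs in $\{0,1\}$ and total variation budget at most $\tau$ on which the following holds with probability at least $1-\delta$. Either $p^t\notin\mathcal P$, or
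$$R_t\ge(1-\delta)\,\beta(\tau)^{t+1}H.$$
In the second case, the regret from a known starting state is at least $(1-\delta)\beta(\tau)^{t+2}H$.

*Proof.* The instance hides a path through a layered state space, and each round uncovers only one more edge of it. The full proof is in Appendix A. ∎

**Corollary 2 (Minimax regret).** Fix $W$, and consider $t$-round mirror algorithms whose outputs lie in $\mathcal P$.

**(a)** For costs $c(s,a)\in[0,1]$ and total variation budget at most $\tau$, the minimax expected regret is exactly
$$\frac1{1-\gamma}\left(\frac{\gamma\tau}{1-\gamma+\gamma\tau}\right)^{t+1}.$$
Exact greedy TMA attains it.

**(b)** For Hellinger budget at most $\kappa$, the minimax value of $\mathbb E[R_t]/R_0$ lies between $\beta(\kappa)^{2t}$ and $\beta(\kappa)^{t/4}$.

*Proof.* (a) Couple the chains of $p^*$ and $p^0$ so that they agree through time $l$ with probability at least $(1-\tau)^l$. As in the simulation lemma of Lobel and Parr (2024),
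$$R_0\le\sum_{l\ge0}\gamma^l\bigl(1-(1-\tau)^l\bigr)=\beta(\tau)H.$$
Now apply Theorem 1, and Theorem 2 with $\delta\to0$.

(b) The upper bound follows from Theorem 1 and (3). For the lower bound, use Theorem 2 with $\tau=\kappa/2$, the preceding bound on $R_0$, and $\beta(\kappa/2)\ge\beta(\kappa)^2$. ∎

Up to rounding, the optimal number of rounds for reducing the regret by a factor $\epsilon$ is therefore
$$\Theta\left(\frac{\log(1/\epsilon)}{\log\bigl(1+1/(\gamma\kappa H)\bigr)}\right),$$
with universal constants.

### 5.4 Prescribed uncertainty sets and bounded mismatch

Theorem 2 hides part of the uncertainty set. For TMA itself, lower bounds hold on fully known sets, including sets whose shape is prescribed in advance.

**Theorem 3 (Lower bounds for exact TMA).** Fix $t\ge0$. Each statement below holds for every Bregman divergence and every choice of step sizes.

**(a) Bounded mismatch.** For $\tau\in(0,1]$ and $\delta\in(0,1)$, there is an instance with budget $\tau$, costs in $\{0,1\}$, $M\le4$ and $p^0$ in the relative interior of $\mathcal P$, on which
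$$V^*(\rho)-V_{p^t}(\rho)\ge\frac{H}{4(t+1)}\bigl((1-\delta)\beta(\tau)\bigr)^{t+1}.$$

**(b) Any row set.** Let $K\subseteq\Delta([n])$ be compact and convex, with Hellinger budget $\kappa$ satisfying $\kappa H\ge40$. Let $q\in K$. There is an instance with costs in $\{0,1\}$ whose row sets are singletons or copies of $K$, on which TMA started from $q$ satisfies
$$R_t\ge H\left(1-\frac{8\log(\kappa H)+3}{\kappa H}\right)^{t+1}.$$

**(c) Small budgets.** Let $K$ be a KL ball around a fair coin, with $\kappa H\le1$ and $\gamma\ge1/2$. There is an instance of the same form on which TMA started from the nominal kernel satisfies
$$R_t\ge H\bigl(\sqrt{\kappa H}/70\bigr)^{t+1}.$$

*Proof.* Each level of a chain has a controlled copy and a frozen copy. Their values agree until that level is updated, so the next level receives no gradient signal. The full proof is in Appendix B. ∎

Part (a) contradicts (2) with $\epsilon'=0$, for example at $\tau=1$, $\gamma=0.9$, $\delta=0.1$ and $t=100$. Part (c) shows that the square root in $\theta\le2\sqrt{\kappa H}$ is necessary.

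For KL balls, a warm start removes the logarithm in (b). Put $a=1-e^{-r}$. The ball of radius $r$ around $(1-a,a)$ contains $(1,0)$. Use this ball for the probabilities of staying at state $i\in\{1,\dots,t+1\}$ and moving to $i-1$. Let state $0$ be absorbing with cost 1, and let all other costs be zero.

Start Euclidean or greedy TMA from $(1,0)$. By induction, after $j$ iterations all states $i>j$ retain this row and have value zero. Hence $R_t\ge\beta(a)^{t+1}H$. For $r\le1$, this matches the exponent of Theorem 1 up to a constant.

### 5.5 Tightness of the error floor

**Theorem 4 (Error floor).** Let $0<\nu\le\tau\le1$, $\epsilon'>0$ and $\delta\in(0,1/2]$. There is an eight-state instance with uniform $\rho$, $M\le4$, and budgets $\tau$ and $\kappa=\tau^2+2\nu(1-\tau)$, together with $\epsilon'$-accurate estimates, such that for all $t$,
$$R_t=2(1-\delta)\tau HH_\nu\epsilon',\qquad V^*(\rho)-V_{p^t}(\rho)\ge R_t/2.$$
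This holds for greedy TMA, and for Euclidean TMA with any steps $\eta_t\ge1/(\delta\tau\epsilon')$.

*Proof.* The iterates alternate between two equally poor kernels. The full proof is in Appendix C. ∎

Taking $\nu=\tau$ shows that the total variation bound in (5) is exact, including its constant.

Now take any budget limits with $\bar\tau^2\le\bar\kappa\le2\bar\tau$. The choice $\tau=\bar\tau/2$ and $\nu=\bar\kappa/4$ respects both limits, and gives a floor of at least $(1-\delta)\bar\tau HH_{\bar\kappa}\epsilon'/4$. The Hellinger bound in (5) is thus tight within a factor of 32.

For $\tau=\nu=1$, the regret from $\rho$ stays above $(1-\delta)H^2\epsilon'$. The right side of (2) tends to at most $16H\epsilon'$, so its second term also fails for large $H$.

## 6 Conclusion

The uncertainty budget and the horizon determine the worst-case speed of the adversary in a rectangular RMDP. Greedy TMA is exactly minimax optimal for total variation budgets, and optimal up to a constant in the exponent for Hellinger budgets. The results apply directly to the Lagrangian inner loop of an RCMDP.

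The exact Hellinger constant remains open. The lower bound on the error floor concerns large steps and worst-case errors. It does not rule out a smaller floor for methods that average their gradients.

## References

- Asadi, A., Chatterjee, K., Montaseri, A. and Shafiee, A. (2026). On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.
- Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Bossens, D. M. and Nitanda, A. (2025). Mirror descent policy optimisation for robust constrained Markov decision processes. arXiv:2506.23165.
- Goyal, V. and Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research*.
- Johnson, E., Pike-Burke, C. and Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.
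- Kerimkulov, B., Šiška, D. and Szpruch, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM Journal on Control and Optimization*.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D. and Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
- Lee, J. and Ryu, E. (2023). Accelerating value iteration with anchoring. *NeurIPS*.
- Lesner, B. and Scherrer, B. (2013). Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610.
- Lobel, S. and Parr, R. (2024). An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- Puterman, M. and Brumelle, S. (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*.
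- Rakhsha, A., Wang, A., Ghavamzadeh, M. and Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*.
- Wang, K., Gadot, U., Kumar, N., Levy, K. and Mannor, S. (2023). Bring your own (non-robust) algorithm to solve robust MDPs by estimating the worst kernel. arXiv:2306.05859.
- Wang, Q., Xu, S., Ho, C. P. and Petrik, M. (2024). Policy gradient for robust Markov decision processes. arXiv:2410.22114.
- Wiesemann, W., Kuhn, D. and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Zhong, H. and Ye, Y. (2026). Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.

## Appendix A Supporting lemma and proof for mirror algorithms

### A.1 A query exposes few vertices

For integers $1\le k\le N$, define
$$K_0=\{q\in\Delta([N]):\max_jq_j\le1/k\},\qquad K_j=\mathrm{conv}(K_0\cup\{\mathbf e_j\})\quad(j\in[N]),$$
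where $\mathbf e_j$ is the point mass at $j$.

**Lemma 2.** If $F$ is concave and continuous on $\Delta([N])$, then $\max_{K_j}F>\max_{K_0}F$ for fewer than $k$ indices $j$.

*Proof.* The set $U=\{q:F(q)>\max_{K_0}F\}$ is convex, relatively open in the simplex, and disjoint from $K_0$. We may assume it is nonempty.

Separate the two sets within the affine hull of the simplex. This gives a nonconstant vector $v$ and a number $\alpha$ with $\langle v,\cdot\rangle\le\alpha$ on $K_0$ and $\langle v,\cdot\rangle\ge\alpha$ on $U$. Since $U$ contains a distribution of full support, $\alpha<\max_jv_j$.

Suppose $K_j$ meets $U$ at $(1-\lambda)q+\lambda\mathbf e_j$, with $q\in K_0$. Then $\lambda>0$, and hence $v_j\ge\alpha$. If $k$ indices satisfied this inequality, the uniform distribution on the $k$ largest coordinates of $v$ would have value above $\alpha$. That distribution lies in $K_0$, a contradiction. ∎

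### A.2 Proof of Theorem 2

**Construction.** Write $\beta=\beta(\tau)$, and set
$$k=\lceil(t+1)/\delta\rceil,\qquad N=\lceil(t+1)^2Wk/\delta\rceil.$$
The states are a starting state $s^\circ$ and the pairs $(i,j)$, with layer $i\in\{0,\dots,t+1\}$ and $j\in[N]$. Put $j_0=1$, and draw $j_1,\dots,j_{t+1}$ independently and uniformly from $[N]$. Call $(i,j_i)$ *special*, and call the other pairs *ordinary*.

States in layer 0 are absorbing. The cost is 1 at $(0,1)$ and zero elsewhere.

A state in layer $i\ge1$ stays in place with probability $1-\tau$. Otherwise it jumps to layer $i-1$ according to a law $q$. The admissible jump laws are $K_0$ at ordinary states and $K_{j_{i-1}}$ at the special state. The state $s^\circ$ behaves in the same way, with any jump law on layer $t+1$ allowed.

All jump laws of $p^0$ are uniform. The budget is at most $\tau$, and the algorithm's input does not depend on the hidden indices.

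Fix a rule for selecting maximisers over each of these sets. On $K_j$, let it return the maximiser selected for $K_0$ whenever the two maximum values agree.

**Values.** A state outside layer 0 with jump law $q$ has value $\beta\langle q,V\rangle$. All values in layer $i$ are therefore at most $\beta^iH$. Following the special path gives
$$V^*(i,j_i)=\beta^iH,\qquad V^*(s^\circ)=\beta^{t+2}H.$$

Under any admissible kernel, a state in layer $i$ whose jump law lies in $K_0$ has value at most $(i/k)\beta^iH$. This follows by induction. Ordinary states in layer 0 have value zero, and a law in $K_0$ puts mass at most $1/k$ on the special state below.

Since $(t+1)/k\le\delta$, both regret bounds hold for every admissible output whose jump laws in layer $t+1$ all lie in $K_0$.

**Information.** Fix the algorithm's random seed. Define a *masked run* in which, during round $r$, queries in layers $r+1,\dots,t+1$ are answered using $K_0$. All other queries are answered correctly.

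By induction, the masked transcript through round $r$ depends only on $j_1,\dots,j_r$. The round-$r$ queries in layers above $r$ thus depend only on $j_1,\dots,j_{r-1}$.

A masked answer in round $r$ can be incorrect only at a special state $(i,j_i)$ with $i>r$. Condition on $j_1,\dots,j_{r-1}$ and $j_i$. The queries at that state are then fixed, while $j_{i-1}$ remains uniform. By Lemma 2, each answer is incorrect with probability less than $k/N$.

There are at most $t^2$ pairs $(r,i)$ with $1\le r<i\le t+1$. The true and masked runs therefore coincide except with probability at most $t^2Wk/N$.

The masked output is independent of $j_{t+1}$. If its row at some state $(t+1,j)$ is not given by a jump law in $K_0$, the output can be admissible only when $j_{t+1}=j$. This has probability $1/N$.

The conclusion thus fails with probability at most $(t^2Wk+1)/N\le\delta$. Averaging over the seed gives a fixed choice of hidden indices with the same guarantee. ∎

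## Appendix B Supporting lemma and proofs for exact TMA

### B.1 Chains of twin gadgets

A *gadget* is a finite set of zero-cost states with an entry, row sets, initial rows and two exits, labelled $+$ and $-$. We require that, from each state, the law of the exit time $T$ does not depend on the rows chosen. The *gain* of the gadget, measured from its entry, is
$$\omega=\max_p\mathbb E_p\bigl[\gamma^T\mathbf 1\{\text{exit}=+\}\bigr]-\mathbb E_{p^0}\bigl[\gamma^T\mathbf 1\{\text{exit}=+\}\bigr].$$

To form its *twin chain*, take absorbing states $x_0^+$ and $x_0^-$ with costs 1 and 0. At each level $i=1,\dots,t+1$, place two copies of the gadget, with entries $x_i^+$ and $x_i^-$. Identify the exits of both copies with $x_{i-1}^\pm$. In the copy entered at $x_i^-$, freeze every row at its initial value.

**Lemma 3.** On the twin chain, exact TMA satisfies $V^*(x_{t+1}^+)-V_{p^t}(x_{t+1}^+)\ge\omega^{t+1}H$.

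*Proof.* For any kernel and any state $s$ in level $i$,
$$V(s)=\mathbb E_s[\gamma^T]\,V(x_{i-1}^-)+\mathbb E_s\bigl[\gamma^T\mathbf 1\{\text{exit}=+\}\bigr]\bigl(V(x_{i-1}^+)-V(x_{i-1}^-)\bigr).\tag{7}$$
Optimising level by level gives $V^*(x_i^+)-V^*(x_i^-)=\omega^iH$.

We claim that $p^j$ agrees with $p^0$ at all levels above $j$. This is clear for $j=0$. Assume it holds for $j$, and take $i>j+1$.

The two copies at level $i-1$ use identical rows, so their entries have equal values. By (7), changing a row at level $i$ changes no value at levels up to $i$. The Bellman equation then shows that $\langle q,G_{p^j}\rangle$ is constant over $q\in\mathcal P_s$, for every $s$ in level $i$. Update (1) leaves these rows unchanged, which proves the claim.

It follows that
$$V_{p^t}(x_{t+1}^+)=V_{p^t}(x_{t+1}^-)\le V^*(x_{t+1}^-)=V^*(x_{t+1}^+)-\omega^{t+1}H.\qquad∎$$

### B.2 Proof of Theorem 3

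**(a)** Use a one-state gadget. It stays in place with probability $1-\tau$, exits at $+$ with probability $\tau x$, and exits at $-$ otherwise. Here $x\in[0,1]$, with initial value $\delta$. The gain is $(1-\delta)\beta(\tau)$.

Let $\rho$ put mass $1/4$ on each absorbing state and $1/(4(t+1))$ on each other state. Lemma 3 gives the regret bound.

At every step, each nonabsorbing level keeps a fraction $1-\tau$ of its mass and receives a fraction $\tau$ of the mass of the level above. Its mass therefore never exceeds $1/(2(t+1))$. The occupancy ratio is at most 2 on these levels and at most 4 at the absorbing states, so $M\le4$.

**(b)** Given $q'\in K$ and $L\ge1$, take as gadget states the words over $[n]$ of length at most $L$. The empty word is the entry. A word shorter than $L$ is extended by a letter whose law lies in $K$ and is initially $q$. A word $w$ of length $L$ exits at $+$ if $q'^{\otimes L}(w)>q^{\otimes L}(w)$, and at $-$ otherwise. Then
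$$\omega\ge\gamma^{L+1}\,\mathrm{TV}(q^{\otimes L},q'^{\otimes L}).\tag{8}$$

Some pair in $K$ has $1-\mathrm{BC}\ge\kappa/2$. The triangle inequality for the Hellinger distance therefore gives $q'\in K$ with $1-\mathrm{BC}(q,q')\ge\kappa/8$. For this $q'$, the total variation in (8) is at least
$$1-\mathrm{BC}(q,q')^L\ge1-e^{-\kappa L/8}.$$
Taking $L=\lceil8\log(\kappa H)/\kappa\rceil$ gives
$$\omega\ge1-\frac{L+1}H-\frac1{\kappa H}\ge1-\frac{8\log(\kappa H)+3}{\kappa H}>0.$$
Now apply Lemma 3.

**(c)** The ball consists of the laws on $\{-1,1\}$ with mean in $[-b,b]$, where $b^2=\kappa$. Use (8) with $q$ fair, $q'$ of mean $b$, and $L=\lfloor H\rfloor$.

Let $X$ be the sum of the $L$ letters, and put $u=\arctan(L^{-1/2})$. Under $q$, we have $\mathbb E\sin(uX)=0$. Under $q'$,
$$\mathbb E\sin(uX)=(1+1/L)^{-L/2}\,\mathrm{Im}\,(1+\mathrm ib/\sqrt L)^L.$$
The complex power has modulus at least 1. Its argument lies in $[\frac\pi4b\sqrt L,\ b\sqrt L]\subseteq[0,1]$. Using $\sin x\ge2x/\pi$, the expectation is at least $e^{-1/2}b\sqrt L/2$.

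Since $|\sin|\le1$, the total variation is at least $b\sqrt L/7$. For $\gamma\ge1/2$, we have $L\ge2H/3$ and $\gamma^{L+1}\ge1/8$. Thus $\omega\ge\sqrt{\kappa H}/70$, and Lemma 3 applies. ∎

## Appendix C Proof for the error floor

**Construction.** Choose $b\in[0,1]$ with $\tau=\nu+(1-\nu)b$. Write $\beta=\beta(\nu)$ and
$$g=\frac{2(1-\delta)\tau\epsilon'}{\nu(1-\beta)}.$$
The states are $(i,\sigma,z)\in\{0,1\}\times\{\pm\}\times\{\pm\}$. Each row set is the segment between two rows, $q^{\rm keep}$ and $q^{\rm cross}$, defined as follows.

- With probability $1-\nu$, both rows leave $(i,\sigma)$ unchanged.
- With probability $\nu$, the keep row moves it to $(1-i,\sigma)$, and the cross row moves it to $(1-i,-\sigma)$.
- Independently, the new $z$ is $+$ with probability $(1-b)/2$ under keep and $(1+b)/2$ under cross.

A transition costs $-g$ if it changes $\sigma$, and zero otherwise. Keeping everywhere is optimal, so $V^*=0$.

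**Budgets and mismatch.** The two endpoints have total variation distance $\tau$ and $\mathrm{BC}=(1-\nu)\sqrt{1-b^2}$. Since total variation is jointly convex and $\mathrm{BC}$ is jointly concave, the endpoints attain both budgets. Hence
$$\kappa=1-(1-\nu)^2+(\tau-\nu)^2=\tau^2+2\nu(1-\tau).$$
Under uniform $\rho$, each value of $i$ has probability $1/2$ at all times. Every state thus has occupancy at most $1/2$, and $M\le4$.

**A cycle of length two.** Let $p^+$ cross at states with $(i,\sigma)\in\{(0,+),(1,-)\}$ and keep elsewhere. Let $p^-$ make the opposite choices.

Under $p^+$, every move that changes $i$ lands in a crossing state. The value is therefore $-\ell$ at crossing states and $-\beta\ell$ at keeping states, where
$$\ell=\nu gH=2(1-\delta)\tau HH_\nu\epsilon'.$$
Using $\gamma(1-\beta)\ell=\beta g$, we find
$$\langle q^{\rm cross}-q^{\rm keep},G_{p^+}\rangle=\begin{cases}-\nu g(1+\beta)&\text{at crossing states},\\-\nu g(1-\beta)&\text{at keeping states}.\end{cases}$$

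At crossing states, use the exact $G_{p^+}$. The displayed difference is then at most $-2\delta\tau\epsilon'$, because $\delta\le1/2$.

At keeping states, use
$$\hat G=G_{p^+}+\epsilon'\,\mathrm{sign}(q^{\rm cross}-q^{\rm keep}).$$
This adds $2\tau\epsilon'$ to the difference, making it $2\delta\tau\epsilon'$.

Every state now prefers the opposite endpoint by at least $2\delta\tau\epsilon'$, so a greedy step produces $p^-$. A Euclidean step with $\eta_t\ge1/(\delta\tau\epsilon')$ does the same, since $\|q^{\rm cross}-q^{\rm keep}\|_2^2\le2$.

The symmetry $\sigma\mapsto-\sigma$ exchanges $p^+$ and $p^-$. Starting from $p^0=p^+$, the iterates therefore alternate forever. Each has regret $\ell$, and its regret from $\rho$ is $(1+\beta)\ell/2\ge\ell/2$. This proves Theorem 4. ∎
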